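\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}

\DeclareMathOperator*{\amin}{argmin}
\DeclareMathOperator{\ep}{EP}
\DeclareMathOperator{\bary}{bar}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Convergence Rates of Regularized Extragradient Methods for Equilibrium Problems on Negatively Curved Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
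Comparing two notions of barycenter, we show that negative curvature speeds up the regularized extragradient methods of Sharma, Gautam and Reich for monotone equilibrium problems. These methods coincide with the proximal point method. If the sectional curvature is at most $-\kappa<0$ and the step sizes $\lambda_n$ stay away from zero, then the residual of the last iterate is $O(n^{-3/4})$, whereas the sharp Euclidean order is $n^{-1/2}$. For arbitrary step sizes and every $\delta>0$, the $n$th iterate lies within distance $\delta$ of a point with residual $O\big((R+1/(\kappa\delta))/\sum_{k<n}\lambda_k\big)$, where $R$ is the initial distance to a solution. The constants are absolute, and examples in the hyperbolic plane show that both bounds are of optimal order. We also determine, for every Hadamard manifold, exactly which step sizes guarantee convergence.
\end{abstract}

\section{Introduction}

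Equilibrium problems in the sense of Blum and Oettli \cite{Blum} give a common language to minimization, saddle point problems, variational inequalities and noncooperative games. A basic tool for the monotone ones is the proximal point method, which Moudafi \cite{Moudafi} adapted to bifunctions. On Hadamard manifolds, this method was developed for monotone vector fields by Li et al.\ \cite{Li}, and equilibrium problems were studied by Colao et al.\ \cite{Colao}. For Hadamard spaces, see Khatibzadeh and Mohebbi \cite{KM} and Kumam and Chaipunya \cite{KC}.

Throughout, $\M$ is an Hadamard manifold of finite positive dimension, $C\subset\M$ is nonempty, closed and geodesically convex, and $F\colon C\times C\to\R$ vanishes on the diagonal. We consider the problem
\begin{equation}\label{EP}
\text{find } x^*\in C \text{ with } F(x^*,y)\ge0 \text{ for every } y\in C,
\end{equation}
and write $\ep(F,C)$ for its solution set. We measure the quality of $x\in C$ by its \emph{residual}
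\[
\rho(x)=\inf\{s\ge0\colon F(x,y)\ge -s\,d(x,y)\text{ for every }y\in C\}\in[0,\infty].
\]
It vanishes exactly on $\ep(F,C)$. When $C=\M$ and $F(x,\cdot)$ is smooth and convex, it is the norm of the gradient of $F(x,\cdot)$ at $x$.

Bento et al.\ regularized \eqref{EP} by a difference of squared distances \cite{BentoAOR} and by a Busemann function \cite{Bento22,Bento24}. In 2025, Sharma, Gautam and Reich \cite{SGR} built an extragradient method on each regularization. Their main result \cite[Theorems 11 and 13]{SGR} is that both methods converge for monotone $F$ whenever $\inf_n\lambda_n>0$. They obtain a rate when $F$ is also strongly pseudomonotone. Later papers treat Bregman regularization \cite{SR} and strongly quasiconvex bifunctions \cite{DP}.

Under monotonicity alone, the benchmark is due to Br\'ezis and Lions \cite{BL}. In Hilbert space, the proximal point method converges weakly if $\sum\lambda_n^2=\infty$, and its residual is $O(n^{-1/2})$ for constant steps. Gu and Yang \cite{GY} found the exact worst case, which has this order and is attained by a planar rotation. In 2026, Chaipunya and Kohsaka \cite[Theorem 5.1]{CK} and Kohsaka \cite[Theorem 6.1]{Kohsaka} proved $\Delta$-convergence under $\sum\lambda_n^2=\infty$ for monotone vector fields and for saddle functions in Hadamard spaces. The last-iterate rate of Hu et al.\ \cite{Hu} for an explicit Riemannian extragradient method is also $O(n^{-1/2})$.

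Negative curvature is known to restrict convex functions; see Krist\'aly et al.\ \cite{Kristaly} and Criscitiello and Boumal \cite[Proposition 55]{CB}. Criscitiello and Kim \cite{CKim} obtained faster rates in hyperbolic space for minimizing horospherically convex functions. We are not aware of earlier work in which curvature improves the exponent $1/2$ for monotone equilibrium problems.

We keep the algorithms of \cite{SGR} and its assumptions on $F$. Put
\[
\Lambda_n=\sum_{k=0}^{n-1}\lambda_k,\qquad Q_n=\sum_{k=0}^{n-1}\lambda_k^2,
\]
and let $R$ bound the distance from $x_0$ to a solution. Our contributions are the following.

\begin{enumerate}
\item If the curvature is at most $-\kappa<0$, then for all step sizes and all $\delta>0$, some point within distance $\delta$ of $x_n$ has residual at most $c\,(R+1/(\kappa\delta))/\Lambda_n$ (Theorem \ref{thm:main}). The constant $c$ is absolute. No Lipschitz condition or lower curvature bound is needed.
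\item If in addition $\lambda_n\ge\lambda>0$, as in \cite{SGR}, then
\[
\rho(x_n)\le \frac{3(c+1)}{\lambda}\left(\frac Rn+\frac1{\sqrt\kappa\,n^{3/4}}\right)
\]
(Theorem \ref{thm:rate}).
\item Both estimates have matching lower bounds. For constant steps, we determine the worst-case residual up to absolute factors for all $n$, $R$ and $\kappa$ (Theorem \ref{thm:lower}).
\item On an arbitrary Hadamard manifold, we replace $\inf_n\lambda_n>0$ by a necessary and sufficient condition. It is $\sum\lambda_n=\infty$ if $\M$ contains no flat triangle, and the Br\'ezis--Lions condition otherwise (Theorem \ref{thm:conv}).
\end{enumerate}

The proof uses the fact, studied by \'Emery and Mokobodzki \cite{EM}, that on a curved manifold several points can satisfy Jensen's inequality for the same measure. We compare two such points along a moving piece of the trajectory and show that bending forces the variance of that piece to decrease. We then add up the bending over dyadic scales, in the spirit of Jones \cite{Jones}.

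\section{Preliminaries}

Convexity always means geodesic convexity. We use the following standard facts; see \cite{BH,Sturm}. The gradient of $\frac12d^2(\cdot,y)$ at $x$ is $-\exp_x^{-1}y$. For points of $\M$ and a geodesic $\gamma\colon[0,1]\to\M$,
\begin{gather}
\Delta_x(y,z):=d^2(y,z)-\|\exp_x^{-1}y-\exp_x^{-1}z\|^2\ge0,\label{log}\\
d^2(\gamma(u),y)\le(1-u)d^2(\gamma(0),y)+u\,d^2(\gamma(1),y)-u(1-u)d^2(\gamma(0),\gamma(1)),\label{cn}\\
d^2(x,y')+d^2(x',y)\le d^2(x,y)+d^2(x',y')+2d(x,x')d(y,y').\label{quad}
\end{gather}

\begin{definition}
A \emph{flat triangle} is a convex subset of $\M$ isometric to a nondegenerate solid Euclidean triangle.
\end{definition}

A manifold of negative sectional curvature contains no flat triangle.

\begin{lemma}[{\cite[Sections 4 and 6]{Sturm}}]\label{lem:bar}
Let $D\subset\M$ be compact and convex, let $\mu$ be a probability measure on $[0,1]$, and let $\zeta,\zeta'\colon[0,1]\to D$ be Borel maps. The function $y\mapsto\int d^2(y,\zeta)\,d\mu$ has a unique minimizer $b=\bary_\mu\zeta$. It lies in $D$ and is characterized by $\int\exp_b^{-1}\zeta\,d\mu=0$. Moreover,
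\begin{enumerate}
\item $\int d^2(y,\zeta)\,d\mu\ge d^2(y,b)+\int d^2(b,\zeta)\,d\mu$ for every $y\in\M$;
\item $d(\bary_\mu\zeta,\bary_\mu\zeta')\le\int d(\zeta,\zeta')\,d\mu$;
\item $f(b)\le\int f(\zeta)\,d\mu$ for every lower semicontinuous convex $f\colon D\to\R$.
\end{enumerate}
\end{lemma}

\begin{assumption}
The following conditions from \cite{SGR} are in force throughout the paper.
\begin{itemize}
\item[$(A1)$] $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ for all $x,y\in C$.
\item[$(A2)$] Each $F(x,\cdot)$ is convex and subdifferentiable, hence lower semicontinuous, on $C$.
\item[$(A3)$] Each $F(\cdot,y)$ is upper semicontinuous.
\item[$(A4)$] If $\{z_n\}\subset C$ tends to infinity, then some $y\in C$ satisfies $F(z_n,y)\le0$ for all large $n$.
\end{itemize}
\end{assumption}

By $(A3)$, the sublevel sets of $\rho$ are closed. Hence, for $x\in C$ and $\delta>0$, we may define
\[
\rho_\delta(x)=\min\{\rho(z)\colon z\in C,\ d(z,x)\le\delta\}.
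\]
Let $b_{\gamma_{z,x}}$ be the Busemann function of the ray from $z$ through $x$. The product $d(z,x)b_{\gamma_{z,x}}$ is understood as $0$ when $z=x$. Condition $(A4)$ enters only through the next result, which rests on \cite{BentoAOR,Bento22,Bento24}.

\begin{theorem}[{\cite[Theorem 5 and Remark 7]{SGR}}]\label{thm:exist}
The set $\ep(F,C)$ is nonempty. For $x\in C$ and $\lambda>0$, each of the conditions
\begin{align}
\lambda F(z,y)+d(z,x)b_{\gamma_{z,x}}(y)&\ge0\quad\text{for every }y\in C,\label{regB}\\
\lambda F(z,y)+\tfrac12\big(d^2(y,x)-d^2(z,x)\big)&\ge0\quad\text{for every }y\in C\label{regD}
\end{align}
holds for exactly one $z\in C$, and the two points agree.
\end{theorem}

We denote this point by $J_\lambda x$. Every solution is fixed by $J_\lambda$. The following properties are the usual ones of a resolvent, and we include their short proof.

\begin{lemma}\label{lem:res}
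Let $x,x',z\in C$ and $\lambda,\delta>0$.
\begin{enumerate}
\item $z=J_\lambda x$ if and only if $\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le\lambda F(z,y)$ for every $y\in C$.
\item $d^2(J_\lambda x,J_\lambda x')+\big(d(x,J_\lambda x)-d(x',J_\lambda x')\big)^2\le d^2(x,x')$. In particular, $d(x,J_\lambda x)\le d(x,x^*)$ for every $x^*\in\ep(F,C)$.
\item $\rho(J_\lambda x)\le d(x,J_\lambda x)/\lambda\le\rho(x)$ and $\rho_\delta(J_\lambda x)\le\rho_\delta(x)$.
\item If $z=J_\lambda x$ and $0<h\le\lambda$, then $z=J_h\big(\exp_z(\frac h\lambda\exp_z^{-1}x)\big)$. The map $\lambda\mapsto J_\lambda x$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Test \eqref{regD} at $\exp_z(u\exp_z^{-1}y)$, use the convexity of $F(z,\cdot)$, divide by $u$ and let $u\downarrow0$. This gives the stated inequality. Conversely, that inequality and \eqref{log} give
\begin{equation}\label{evi}
d^2(x,z)+d^2(z,y)-d^2(x,y)\le2\lambda F(z,y),
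\end{equation}
which implies \eqref{regD}.

(ii) Let $z=J_\lambda x$ and $z'=J_\lambda x'$. Adding two instances of \eqref{evi} and using $(A1)$, we get
\[
d^2(x,z)+d^2(x',z')+2d^2(z,z')\le d^2(x,z')+d^2(z,x').
\]
By \eqref{quad}, the right side is at most $d^2(x,x')+d^2(z,z')+2d(x,z)d(x',z')$.

(iii) The first inequality follows from (i) and the Cauchy--Schwarz inequality. For $z=J_\lambda x$ and $\rho(x)<\infty$, we have $d^2(x,z)\le\lambda F(z,x)\le-\lambda F(x,z)\le\lambda\rho(x)d(x,z)$, which is the second. The last holds because $J_\lambda$ increases neither distances nor $\rho$.

(iv) The identity follows from (i). Together with (ii), it gives $d(J_hx,J_\lambda x)\le(1-h/\lambda)d(x,x^*)$.
\end{proof}

Curvature will enter through the following condition.

\begin{definition}
Let $T>0$, $N\ge1$ and $\xi\ge0$. A compact convex set $D\subset\M$ satisfies $H(T,N,\xi)$ if
\[
\|Y^\perp\|^2\le N\Delta_o(y,b)+\xi T^2
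\]
for all $o,b,y\in D$ with $T/4\le d(o,b)\le T$ and $d(o,y)\le T$. Here $Y^\perp$ is the component of $Y=\exp_o^{-1}y$ orthogonal to $B=\exp_o^{-1}b$.
\end{definition}

\begin{lemma}\label{lem:hinge}
Let $D\subset\M$ be compact and convex, and let $T>0$.
\begin{enumerate}
\item If $D$ contains no flat triangle, then for each $\xi>0$ it satisfies $H(T,N,\xi)$ for some $N$.
\item If the sectional curvatures of $\M$ are at most $-\kappa<0$ on $D$, then $D$ satisfies $H(T,N,0)$ with $N=96\max\{1,1/(\kappa T^2)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The admissible triples with $\|Y^\perp\|^2\ge\xi T^2$ form a compact set. If $\Delta_o(y,b)$ vanished at one of them, the angle at $o$ would lie in $(0,\pi)$ and equal its Euclidean comparison angle. The Flat Triangle Lemma \cite[II.2.9]{BH} would then make the convex hull of $o,b,y$ a flat triangle. So $\Delta_o(y,b)$ is bounded away from zero on this set, and a large $N$ suffices.

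(ii) Put $k=\min\{\kappa,T^{-2}\}$. It is enough to prove
\begin{equation}\label{hinge}
\Delta_o(y,b)\ge\tfrac k6\|B\|^2\|Y^\perp\|^2 .
\end{equation}
After rescaling, $k=1$, and $\alpha=\|Y\|$ and $\beta=\|B\|$ are at most $1$. We may assume $Y\ne0$. Let $\vartheta$ be the angle between $Y$ and $B$, and put $u=(1+\cos\vartheta)/2$ and $f(s)=\cosh\sqrt s$. The geodesics from $o$ to the segment $[y,b]$ stay in $D$, so Rauch comparison with the hyperbolic plane applies. The two laws of cosines give
\begin{align*}
f(d^2(y,b))&\ge u f((\alpha-\beta)^2)+(1-u)f((\alpha+\beta)^2),\\
\|Y-B\|^2&=u(\alpha-\beta)^2+(1-u)(\alpha+\beta)^2.
\end{align*}
The power series of $f$ shows that $f''\ge1/12$ on $[0,\infty)$. Therefore
\[
f(d^2(y,b))-f(\|Y-B\|^2)\ge\tfrac1{24}u(1-u)(4\alpha\beta)^2=\tfrac16\alpha^2\beta^2\sin^2\vartheta .
\]
Since $0<f'\le(\sinh2)/4<1$ on $[0,4]$, inequality \eqref{hinge} follows.
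\end{proof}

We now introduce the two barycenters. Let $\nu$ be the probability measure on $[0,1]$ that gives mass $1/3$ to each of the points $1/2$ and $1$ and spreads the remaining third uniformly. Let $\mu$ be the average of $\nu$ and the unit mass at $0$. The means of $\nu$ and $\mu$ are $2/3$ and $1/3$. For a Borel map $\zeta\colon[0,1]\to D$, let
\[
o(\zeta)=\bary_\mu\zeta,\qquad p(\zeta)=\text{the midpoint of }\zeta(0)\text{ and }\bary_\nu\zeta,
\]
and put
\[
G(\zeta)=d^2(\zeta(0),o(\zeta))-d^2(\zeta(0),p(\zeta)).
\]
In Euclidean space $o=p$. In general, by convexity of the metric, parts (ii) and (iii) of Lemma \ref{lem:bar} hold for the measure $\mu$ with $p$ in place of $\bary_\mu$.

\begin{proposition}\label{prop:gain}
We always have $G(\zeta)\ge0$. Suppose that $D$ satisfies $H(T,N,\xi)$, that $\zeta$ is $T$-Lipschitz, and that $d(\zeta(0),\zeta(1))\ge0.998\,T$. Then
\begin{equation}\label{gain}
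\frac{d(\zeta(0),\zeta(\frac12))+d(\zeta(\frac12),\zeta(1))-d(\zeta(0),\zeta(1))}{T}\le\frac{180N}{T^2}\,G(\zeta)+30\xi .
\end{equation}
\end{proposition}

\begin{proof}
Write $o=o(\zeta)$, $b=\bary_\nu\zeta$, $B=\exp_o^{-1}b$, $Z_u=\exp_o^{-1}\zeta(u)$ and $\Delta(u)=\Delta_o(\zeta(u),b)$. The characterization of $o$ gives $\int Z_u\,d\nu=-Z_0$. By Lemma \ref{lem:bar}(i),
\[
\int\|Z_u\|^2d\nu\ge\|B\|^2+\int\big(\|Z_u-B\|^2+\Delta(u)\big)d\nu .
\]
Expanding the square, we obtain
\begin{equation}\label{S}
\|Z_0\|^2-\|B\|^2\ge S:=\|Z_0+B\|^2+\int\Delta(u)\,d\nu\ge0 .
\end{equation}
Since $d^2(\zeta(0),p(\zeta))\le\frac14(\|Z_0\|+\|B\|)^2\le\frac12(\|Z_0\|^2+\|B\|^2)$, it follows that $G(\zeta)\ge S/2\ge0$.

To prove \eqref{gain}, rescale so that $T=1$. Let $\gamma\colon[0,1]\to D$ be the geodesic from $\zeta(0)$ to $\zeta(1)$. By \eqref{cn},
\[
d^2(\zeta(u),\gamma(u))\le u(1-u)(1-0.998^2)\le10^{-3}.
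\]
By Lemma \ref{lem:bar}(ii), the five points $\zeta(0),o,\zeta(\frac12),b,\zeta(1)$ therefore lie within $10^{-3/2}$ of the points of $\gamma$ with parameters $0,\frac13,\frac12,\frac23,1$. Their mutual distances differ from the differences of these parameters by at most $2\cdot10^{-3/2}+0.002<1/15$. Let $d_1,\dots,d_4$ be the distances between consecutive points in this list. Then
\begin{equation}\label{sizes}
d_2,d_3\in[\tfrac1{10},\tfrac7{30}],\qquad d_1,d_4,\|B\|\in[\tfrac4{15},\tfrac25],\qquad\|Z_1\|\in[\tfrac35,\tfrac{11}{15}].
\end{equation}

Let $l_1,\dots,l_4$ be the inner products of $B/\|B\|$ with $-Z_0$, $Z_{1/2}$, $B-Z_{1/2}$ and $Z_1-B$. By \eqref{log}, $l_i\le d_i$ and $\sum l_i\le d(\zeta(0),\zeta(1))$. All $l_i$ are nonnegative. Indeed, \eqref{S} gives $l_1\ge\|B\|$, while \eqref{log} and \eqref{sizes} give
\[
2\|B\|l_2\ge d_2^2+\|B\|^2-d_3^2>0,\quad l_3\ge\|B\|-d_2>0,\quad 2\|B\|l_4\ge\|Z_1\|^2-\|B\|^2-d_4^2>0 .
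\]
Hence the left side of \eqref{gain} is at most
\[
\sum_{i=1}^4(d_i-l_i)\le10\sum_{i=1}^4(d_i^2-l_i^2)
=10\big(\|Z_0^\perp\|^2+2\|Z_{1/2}^\perp\|^2+\|Z_1^\perp\|^2+\Delta(\tfrac12)+\Delta(1)\big).
\]
We have $\|Z_0^\perp\|\le\|Z_0+B\|$, and $H(1,N,\xi)$ applies to $Z_{1/2}$ and $Z_1$ by \eqref{sizes}. So the last expression is at most
\[
10\|Z_0+B\|^2+30N\big(\Delta(\tfrac12)+\Delta(1)\big)+30\xi\le90NS+30\xi\le180N\,G(\zeta)+30\xi.\qedhere
\]
\end{proof}

\section{Convergence of the regularized extragradient methods}

By Theorem \ref{thm:exist}, the two methods of \cite{SGR} can be stated together. We allow arbitrary positive step sizes.

\begin{Algorithm}[{\cite[Algorithms 8 and 9]{SGR}}]\label{alg}\ \\
\textbf{Initialization:} Take $x_0\in C$ and $\{\lambda_n\}\subset(0,\infty)$.\\
\textbf{Iterative Steps:} Let $y_n$ solve \eqref{regB} or \eqref{regD} with $x=x_n$ and $\lambda=\lambda_n$, and set
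\[
x_{n+1}=\amin_{y\in C}\Big\{F(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\Big\}.
\]
\end{Algorithm}

From now on, $\{x_n\}$ is generated by Algorithm \ref{alg}. We fix $x^*\in\ep(F,C)$ and $R>0$ with $d(x_0,x^*)\le R$, and we put
\[
D=\{x\in C\colon d(x,x^*)\le2R\}.
\]

\begin{lemma}\label{lem:basic}
We have $x_{n+1}=y_n=J_{\lambda_n}x_n$, and the distance from $x_n$ to each solution is nonincreasing. For $0\le m<n$ and $\delta>0$,
\begin{equation}\label{basic}
\rho(x_n)\le\frac{d(x_{n-1},x_n)}{\lambda_{n-1}}\le\rho_\delta(x_m)+\frac{\delta}{\sqrt{Q_n-Q_m}} .
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{regD} says that $y_n$ minimizes the strongly convex function that defines $x_{n+1}$. Thus $x_{n+1}=y_n$, and Lemma \ref{lem:res}(ii) gives the claim about distances.

By Lemma \ref{lem:res}(iii), $r_k=d(x_k,x_{k+1})/\lambda_k$ is nonincreasing and $\rho(x_n)\le r_{n-1}$. Suppose that $r_{n-1}>\rho_\delta(x_m)$. Let $z_m$ attain the minimum in $\rho_\delta(x_m)$, and put $z_{k+1}=J_{\lambda_k}z_k$ for $k\ge m$. Then $r_k'=d(z_k,z_{k+1})/\lambda_k\le\rho_\delta(x_m)$. Summing Lemma \ref{lem:res}(ii), we get
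\[
(Q_n-Q_m)\big(r_{n-1}-\rho_\delta(x_m)\big)^2\le\sum_{k=m}^{n-1}\lambda_k^2(r_k-r'_k)^2\le\delta^2.\qedhere
\]
\end{proof}

Taking $m=0$ and $\delta=R$ recovers the Br\'ezis--Lions estimate
\begin{equation}\label{BL}
\rho(x_n)\le R/\sqrt{Q_n}.
\end{equation}

To improve on it, we bound the time during which the residual can remain almost constant. Fix
\[
\eta=10^{-4},\qquad\eps=\eta^3/10,\qquad\sigma=1-\eta/2 .
\]
A \emph{steady run} is a finite sequence $z_0,\dots,z_m\in D$ such that $z_{i+1}=J_{h_i}z_i$ with $h_i>0$, $\rho(z_0)\le1$ and $\rho(z_m)\ge1-\eps$.

Given a steady run, put $t_i=h_0+\dots+h_{i-1}$ and $L=t_m$. Let $z\colon[0,L]\to D$ traverse the geodesic from $z_i$ to $z_{i+1}$ at constant speed during $[t_i,t_{i+1}]$. For $t\in[t_i,t_{i+1})$, set
\[
\hat z(t)=z_{i+1},\qquad r(t)=d(z_i,z_{i+1})/h_i,\qquad g(t)=d(z(t),\hat z(t)).
\]
By Lemma \ref{lem:res}(iii), $r$ is nonincreasing with values in $[1-\eps,1]$. So $z$ is $1$-Lipschitz, and for $0<T\le L$,
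\begin{equation}\label{speed}
\int_0^{L-T}\big(r(t)-r(t+T)\big)dt=\int_0^Tr\,dt-\int_{L-T}^Lr\,dt\le\eps T .
\end{equation}
For $t$ different from the nodes $t_i$ and for $y\in C$, let
\[
P(t,y)=\tfrac12\tfrac{d}{dt}d^2(z(t),y)=-\langle z'(t),\exp_{z(t)}^{-1}y\rangle .
\]
By \eqref{log}, $P(t,\cdot)$ is $r(t)$-Lipschitz. By Lemma \ref{lem:res}(i), the left limit of $P(\cdot,y)$ at $t_{i+1}$ is at most $F(z_{i+1},y)$. By \eqref{cn}, $\partial_tP\ge r^2$ between nodes. These three facts give
\begin{equation}\label{P}
P(t,y)\le F(\hat z(t),\hat y)+r(t)\big(d(y,\hat y)-g(t)\big)\quad\text{for all }y,\hat y\in C .
\end{equation}
We measure the bending of $z$ on $[t,t+T]$ by
\[
q_T(t)=1-\frac{d(z(t),z(t+T))}T\in[0,1],\qquad0\le t\le L-T .
\]
The first lemma shows that bending produces a nearby point of smaller residual, excludes long steps afterwards, and persists.

\begin{lemma}\label{lem:bent}
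Suppose that a steady run satisfies $q_T(t)\ge\eta$. Then
\begin{enumerate}
\item $\rho_{2T/\eta}(z_m)\le\sigma$;
\item $g\le5T/\eta^2$ on $[t,L)$;
\item if $q_T(t)\ge3\eta$, then $q_T>2\eta$ on $[t,L-T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a=z(t)$ and $\tau_0=2T/\eta$. We claim that $d(a,J_{\tau_0}a)\le\sigma\tau_0$. Suppose not. Since $\tau\mapsto d(a,J_\tau a)$ is continuous and bounded, there is $\tau>\tau_0$ such that $w=J_\tau a$ satisfies $d(a,w)=\sigma\tau$. By $(A1)$, Lemma \ref{lem:res}(i) and \eqref{log}, every $y\in C$ satisfies
\[
F(y,w)\le-\tau^{-1}\langle\exp_w^{-1}a,\exp_w^{-1}y\rangle\le-\sigma^2\tau+\sigma d(a,y).
\]
For $s>t$ we have $d(a,\hat z(s))\le s-t+g(s)$ and $r(s)\ge\sigma$. Hence \eqref{P} gives $P(s,w)\le-\sigma^2\tau+\sigma(s-t)$. Integrating over $[t,t+T]$ and using the triangle inequality, we find
\[
\sigma^2\tau^2-2\sigma\tau\,d(a,z(t+T))\le d^2(z(t+T),w)\le\sigma^2\tau^2-2\sigma^2\tau T+\sigma T^2 .
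\]
Thus $q_T(t)\le1-\sigma+T/(2\tau)\le3\eta/4$. This contradiction proves the claim.

(i) The claim and Lemma \ref{lem:res}(iii) give $\rho_{\tau_0}(a)\le\sigma$. If $t\in[t_i,t_{i+1})$, then $z_{i+1}=J_{t_{i+1}-t}\,a$ by Lemma \ref{lem:res}(iv). Consequently $\rho_{\tau_0}(z_j)\le\sigma$ for all $j>i$.

(ii) Let $(y,h)$ be $(a,t_{i+1}-t)$ or one of the pairs $(z_j,h_j)$ with $i<j<m$. Since $\rho_{\tau_0}(y)\le\sigma$, Lemma \ref{lem:res}(ii) and (iii) give
\[
(1-\eps)h\le d(y,J_hy)\le\tau_0+\sigma h .
\]
So $h\le\tau_0/(\eta/2-\eps)\le5T/\eta^2$, and $g\le h$ on the corresponding interval.

(iii) Apply \eqref{P} at the times $s$ and $s+T$ and use $(A1)$. For almost every $s$,
\begin{align*}
\tfrac12\tfrac d{ds}d^2(z(s),z(s+T))&=P(s,z(s+T))+P(s+T,z(s))\\
&\le\big(r(s)-r(s+T)\big)\big(g(s+T)-g(s)\big).
\end{align*}
By (ii) and \eqref{speed}, for $t'\in[t,L-T]$ we obtain
\[
(1-q_T(t'))^2\le(1-3\eta)^2+10\eps/\eta^2=(1-3\eta)^2+\eta<(1-2\eta)^2.\qedhere
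\]
\end{proof}

The bending gained in passing from scale $T/2$ to scale $T$ is
\[
e_T(t)=q_T(t)-\tfrac12\big(q_{T/2}(t)+q_{T/2}(t+T/2)\big)\ge0 .
\]
It equals the left side of \eqref{gain} for the curve $\zeta_t(u)=z(t+uT)$. The next lemma is the central estimate.

\begin{lemma}\label{lem:var}
Consider a steady run, let $0<T\le L$, and put $E_T=\{t\colon\eta\le q_T(t)\le18\eta\}$. If $D$ satisfies $H(T,N,\xi)$, then
\[
\int_{E_T}e_T(t)\,dt\le2160\,NT+30\,\xi L .
\]
\end{lemma}

\begin{proof}
Define
\[
V(t)=\min_{y\in D}\frac12\int d^2(\zeta_t(u),y)\,d\mu(u),\qquad0\le t\le L-T .
\]
This function is Lipschitz, and $0\le V\le T^2/2$. Fix an interior point $t$ at which $V$ is differentiable and for which none of $t$, $t+T/2$, $t+T$ is a node. Write $o=o(\zeta_t)$ and $p=p(\zeta_t)$. The function $t'\mapsto\frac12\int d^2(\zeta_{t'},o)\,d\mu$ lies above $V$ and agrees with it at $t$. Therefore
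\[
V'(t)=\int P(t+uT,o)\,d\mu(u).
\]

Let $\psi(u)=d^2(\zeta_t(u),p)-d^2(\zeta_t(u),o)$. Then $\psi(0)=-G(\zeta_t)$. Also $\int\psi\,d\mu\ge0$ by the minimality of $o$, so $\psi(u_1)\ge0$ for some $u_1\in[0,1]$. Set $y(u)=p$ for $u\in(0,u_1)\setminus\{1/2\}$, and $y(u)=o$ for all other $u$. Away from its three atoms, $\mu$ has density $1/6$. Moreover, $\psi'(u)=2T\big(P(t+uT,p)-P(t+uT,o)\big)$ almost everywhere. Hence
\begin{equation}\label{switch}
\int P(t+uT,y(u))\,d\mu(u)=V'(t)+\frac{\psi(u_1)-\psi(0)}{12T}\ge V'(t)+\frac{G(\zeta_t)}{12T}.
\end{equation}

We next bound the left side from above. Put $\hat\zeta(u)=\hat z(t+uT)$ and $\bar g=\int g(t+uT)\,d\mu(u)$. Define $\hat y(u)$ like $y(u)$, with the same $u_1$, but with $p(\hat\zeta)$ and $o(\hat\zeta)$ in place of $p$ and $o$. Both barycenters satisfy Lemma \ref{lem:bar}(ii) and (iii). Thus, for every $u$,
\[
d(y(u),\hat y(u))\le\bar g,\qquad F(\hat\zeta(u),\hat y(u))\le\int F(\hat\zeta(u),\hat\zeta(v))\,d\mu(v).
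\]
The map $\hat\zeta$ takes finitely many values, and $\iint F(\hat\zeta(u),\hat\zeta(v))\,d\mu\,d\mu\le0$ by $(A1)$. Integrating \eqref{P} and using \eqref{switch}, we arrive at
\begin{equation}\label{lyap}
V'(t)+\frac{G(\zeta_t)}{12T}\le\int r(t+uT)\big(\bar g-g(t+uT)\big)d\mu(u)\le\big(r(t)-r(t+T)\big)\bar g .
\end{equation}

We may assume that the compact set $E_T$ is nonempty. Let $t_*=\min E_T$. Lemma \ref{lem:bent}(ii) gives $\bar g\le5T/\eta^2$ for $t\ge t_*$. Integrating \eqref{lyap} and using \eqref{speed}, we get
\[
\int_{t_*}^{L-T}G(\zeta_t)\,dt\le12T\Big(\frac{T^2}2+\frac{5\eps T^2}{\eta^2}\Big)\le12T^3 .
\]
Since $18\eta<0.002$, inequality \eqref{gain} applies at every $t\in E_T$. As $G\ge0$ everywhere, the lemma follows.
\end{proof}

We now sum over the scales.

\begin{proposition}\label{prop:stage}
Let $0<\delta'<\delta\le R$, $s>0$ and $k\le l$. Suppose that
\[
\rho_{\delta'}(x_k)\le s\quad\text{and}\quad\rho_\delta(x_l)>(1-\eps)s .
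\]
\begin{enumerate}
\item If $D$ contains no flat triangle, then $s(\Lambda_l-\Lambda_k)$ is bounded by a number that depends only on $D$, $R$ and $\delta-\delta'$.
\item If the sectional curvatures are at most $-\kappa<0$ on $D$, then, with an absolute constant $c_1$,
\[
s(\Lambda_l-\Lambda_k)\le c_1\Big(R+\frac1{\kappa(\delta-\delta')}\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $F$ by $F/s$ and each $\lambda_i$ by $s\lambda_i$ leaves the iterates unchanged. So we may assume $s=1$, and also $m=l-k\ge1$. Choose $z_0\in C$ with $d(z_0,x_k)\le\delta'$ and $\rho(z_0)\le1$, and put $z_{i+1}=J_{\lambda_{k+i}}z_i$. By Lemma \ref{lem:res}(ii), all $z_i$ lie in $D$ and $d(z_m,x_l)\le\delta'$. Hence
\begin{equation}\label{end}
\rho(z_m)\ge\rho_{\delta-\delta'}(z_m)\ge\rho_\delta(x_l)>1-\eps>\sigma .
\end{equation}
We thus have a steady run with $L=\Lambda_l-\Lambda_k$.

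The function $\Psi(q)=\min\{\eta,2\eta-q\}$ is concave and $1$-Lipschitz. Put
\[
I_T=\max_{0\le\bar t\le L-T}\int_0^{\bar t}\Psi(q_T(t))\,dt\ge0
\]
for $T\le L$, and $I_T=0$ for $T>L$. We claim that if $D$ satisfies $H(T,N,\xi)$, then
\begin{equation}\label{rec}
I_{T/2}\le I_T+2200\,NT+30\,\xi L .
\end{equation}
We may assume $I_{T/2}>\eta T/2$. Then the maximum defining $I_{T/2}$ is attained at some $\bar t>T/2$. By maximality and continuity, $q_{T/2}(\bar t)\le2\eta$. Lemma \ref{lem:bent}(iii) then gives $q_{T/2}<3\eta$ on $[0,\bar t]$.

Let $t\in[0,\bar t-T/2]$. For $0\le i<j\le4$, put
\[
d_{ij}=\frac4T\,d\big(z(t+iT/4),z(t+jT/4)\big)\le j-i .
\]
The numbers $d_{02},d_{13},d_{24}$ are at least $2-6\eta$. By \eqref{quad},
\[
d_{02}^2+d_{13}^2\le d_{01}^2+d_{23}^2+2d_{03}d_{12}\le2+2d_{03}.
\]
So $d_{03}\ge3-24\eta$, and likewise $d_{14}\ge3-24\eta$. Using \eqref{quad} again,
\[
d_{03}^2+d_{14}^2\le d_{01}^2+d_{34}^2+2d_{04}d_{13}\le2+4d_{04}.
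\]
Thus $d_{04}\ge4-72\eta$, that is, $q_T(t)\le18\eta$. It follows that
\[
\Psi(q_T(t))\ge\tfrac12\Psi(q_{T/2}(t))+\tfrac12\Psi(q_{T/2}(t+T/2))-e_T(t)\mathbf 1_{E_T}(t).
\]
Indeed, for $t\notin E_T$ the left side equals $\eta=\max\Psi$, and for $t\in E_T$ we use that $\Psi$ is concave and $1$-Lipschitz. Integrating over $[0,\bar t-T/2]$ and using $\Psi\le\eta$, we obtain
\[
I_T\ge I_{T/2}-\frac{\eta T}2-\int_{E_T}e_T\,dt .
\]
Lemma \ref{lem:var} now gives \eqref{rec}.

Put $T_0=\eta(\delta-\delta')/2$ and $T_j=2^jT_0$. Let $j_*\ge1$ be the least index with $T_{j_*}\ge8R$. By \eqref{end} and Lemma \ref{lem:bent}(i), $q_{T_0}<\eta$ wherever it is defined, so $I_{T_0}\ge\eta(L-T_0)$. Since $D$ has diameter at most $4R$, we have $q_{T_{j_*}}\ge1/2$ wherever it is defined, so $I_{T_{j_*}}=0$. If $D$ satisfies $H(T_j,N_j,\xi)$ for $1\le j\le j_*$, then \eqref{rec} yields
\begin{equation}\label{sum}
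\eta L\le\eta T_0+2200\sum_{j=1}^{j_*}N_jT_j+30j_*\xi L .
\end{equation}
For (i), take $\xi=\eta/(60j_*)$, choose $N_j$ by Lemma \ref{lem:hinge}(i), and absorb the last term into the left side. For (ii), Lemma \ref{lem:hinge}(ii) allows $\xi=0$ and gives
\[
\sum_{j=1}^{j_*}N_jT_j\le96\sum_{j=1}^{j_*}\Big(T_j+\frac1{\kappa T_j}\Big)\le96\Big(32R+\frac1{\kappa T_0}\Big).
\]
Inserting this into \eqref{sum} completes the proof.
\end{proof}

\begin{theorem}\label{thm:conv}
Fix an Hadamard manifold $\M$ and a sequence $\{\lambda_n\}\subset(0,\infty)$. Algorithm \ref{alg} converges to a solution for every $C$, every $F$ satisfying $(A1)$--$(A4)$ and every $x_0\in C$ if and only if
\begin{enumerate}
\item $\sum\lambda_n=\infty$, in the case where $\M$ contains no flat triangle;
\item $\sum\lambda_n^2=\infty$, in the case where $\M$ contains a flat triangle.
\end{enumerate}
\end{theorem}

\begin{proof}
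Necessity is shown in Examples \ref{ex:dist} and \ref{ex:flat}. For sufficiency, note that $\ell(\delta)=\lim_n\rho_\delta(x_n)$ exists, is nonincreasing in $\delta$, and is at most $\rho(x_1)<\infty$. We claim that $\ell_0=\sup_{\delta>0}\ell(\delta)$ is zero. In case (ii), this is the known estimate \eqref{BL}.

In case (i), suppose that $\ell_0>0$. Choose $\delta\in(0,R]$ and $s>\ell_0$ with $\ell(\delta)>(1-\eps)s$. Then choose $k$ with $\rho_{\delta/2}(x_k)\le s$. Proposition \ref{prop:stage}(i) bounds $\Lambda_l-\Lambda_k$ uniformly in $l\ge k$, contradicting $\sum\lambda_n=\infty$.

Let $\bar x$ be a cluster point of the bounded sequence $\{x_n\}$. For each $\delta>0$, we have $\rho_{2\delta}(\bar x)\le\rho_\delta(x_n)$ for infinitely many $n$, so $\rho_{2\delta}(\bar x)=0$. Since $\ep(F,C)$ is closed, it contains $\bar x$. By Lemma \ref{lem:basic}, $d(x_n,\bar x)$ is nonincreasing, and hence $x_n\to\bar x$.
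\end{proof}

\section{Residual bounds and convergence rates under negative curvature}

In this section the sectional curvatures of $\M$ are at most $-\kappa<0$ on $D$. Since $D$ is compact, such a $\kappa$ exists whenever $\M$ has negative sectional curvature.

\subsection{A global bound for arbitrary step sizes}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $F$ satisfy $(A1)$--$(A4)$, let $x^*\in\ep(F,C)$, and let $\{x_n\}$ be generated by Algorithm \ref{alg} with $d(x_0,x^*)\le R$. Suppose that the sectional curvatures are at most $-\kappa<0$ at all points of $C$ within distance $2R$ of $x^*$. Then
\[
\rho_\delta(x_n)\le\frac c{\Lambda_n}\Big(R+\frac1{\kappa\delta}\Big)\quad\text{for all }n\ge1\text{ and }\delta>0 .
\]
\end{theorem}

\begin{proof}
We may assume $\rho_\delta(x_n)>0$, which forces $\delta<R$. Fix $0<s_0<\rho_\delta(x_n)$, and put
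\[
\theta=\sqrt{1-\eps},\qquad\delta_j=\theta^j\delta,\qquad s_j=\theta^{-2j}s_0 .
\]
Define the \emph{level} of $i\in\{1,\dots,n\}$ as the least $j\ge0$ with $\rho_{\delta_j}(x_i)\le s_j$. It is finite because $\rho(x_i)<\infty$. It is nonincreasing in $i$ by Lemma \ref{lem:res}(iii), and it is at least $1$ by the choice of $s_0$.

The indices of a given level $j$, if there are any, form an interval $\{k,\dots,l\}$. We have $\rho_{\delta_j}(x_k)\le s_j$ and $\rho_{\delta_{j-1}}(x_l)>s_{j-1}=(1-\eps)s_j$. Proposition \ref{prop:stage}(ii) gives
\[
s_j(\Lambda_l-\Lambda_k)\le c_1\Big(R+\frac1{\kappa\delta\,\theta^{j-1}(1-\theta)}\Big).
\]
For the step that enters this interval, Lemma \ref{lem:res}(ii) and (iii) give $s_{j-1}<\rho(x_k)\le R/\lambda_{k-1}$. Combining the two bounds, we get
\[
s_0(\Lambda_l-\Lambda_{k-1})\le\theta^{j-1}\,\frac{1+c_1}{1-\theta}\Big(R+\frac1{\kappa\delta}\Big).
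\]
The intervals partition $\{1,\dots,n\}$, so the left sides add up to $s_0\Lambda_n$. Summing over $j\ge1$ and letting $s_0\uparrow\rho_\delta(x_n)$ proves the theorem with $c=(1+c_1)/(1-\theta)^2$.
\end{proof}

\subsection{Rate of the last iterate}

\begin{theorem}\label{thm:rate}
Under the hypotheses of Theorem \ref{thm:main}, for $1\le m<n$,
\begin{equation}\label{rate1}
\rho(x_n)\le\frac{d(x_{n-1},x_n)}{\lambda_{n-1}}\le\frac{cR}{\Lambda_m}+\frac{c+1}{\sqrt{\kappa\Lambda_m}\,(Q_n-Q_m)^{1/4}} .
\end{equation}
In particular, if $\lambda_k\ge\lambda>0$ for all $k$, then for every $n\ge1$,
\begin{equation}\label{rate2}
\rho(x_n)\le\frac{3(c+1)}\lambda\Big(\frac Rn+\frac1{\sqrt\kappa\,n^{3/4}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Insert the bound of Theorem \ref{thm:main} for $\rho_\delta(x_m)$ into \eqref{basic}, and choose
\[
\delta=(Q_n-Q_m)^{1/4}/\sqrt{\kappa\Lambda_m}.
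\]
This gives \eqref{rate1}. For $n\ge2$, take $m=\lfloor n/2\rfloor$. Then $\Lambda_m\ge\lambda n/3$ and $Q_n-Q_m\ge\lambda^2n/2$, and \eqref{rate2} follows. For $n=1$, use \eqref{BL}.
\end{proof}

\begin{remark}
For $\lambda_k=(k+1)^{-\alpha}$ with $0\le\alpha<3/4$, estimate \eqref{rate1} gives $\rho(x_n)=O(n^{\alpha-3/4})$. In the Euclidean plane, the residual need not even tend to zero once $\alpha>1/2$; see Example \ref{ex:flat}.
\end{remark}

\section{Examples and lower bounds}

The first two examples are of a classical kind, and they complete the proof of Theorem \ref{thm:conv}.

\begin{example}\label{ex:dist}
Let $C=\M$, $x^*\in\M$, $\alpha>0$ and $F(x,y)=\alpha\big(d(y,x^*)-d(x,x^*)\big)$. Conditions $(A1)$--$(A4)$ hold, and $\rho(x)=\alpha$ for every $x\ne x^*$. If $d(x_0,x^*)=R$, then Lemma \ref{lem:res}(iii) gives $d(x_n,x^*)\ge R-\alpha\Lambda_n$. So if $\sum\lambda_k<\infty$ and $\alpha$ is small, the iterates do not converge to the unique solution $x^*$. For given $n$, the choice $\alpha=R/(2\Lambda_n)$ gives
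\begin{equation}\label{low1}
\rho_{R/4}(x_n)=\frac R{2\Lambda_n}.
\end{equation}
\end{example}

\begin{example}\label{ex:flat}
Suppose that $\M$ contains a flat triangle. Let $C$ be a closed disc inside it, identified with a disc centered at $0$ in the complex plane. Put $F(x,y)=\operatorname{Im}(\bar xy)$, which corresponds to the rotation used in \cite{GY}. Conditions $(A1)$--$(A4)$ hold, the only solution is $0$, and $\rho(x)=|x|$ in the open disc. By Lemma \ref{lem:res}(i), $x_{n+1}=x_n/(1+i\lambda_n)$. Hence $|x_n|=|x_0|\prod_{k<n}(1+\lambda_k^2)^{-1/2}$, which stays away from zero if $x_0\ne0$ and $\sum\lambda_k^2<\infty$.
\end{example}

In the hyperbolic plane, a rotation must be corrected in order to satisfy $(A2)$. A correction of fourth order suffices, and it produces the exponent $3/4$.

\begin{example}\label{ex:hyp}
Let $C=\M=\mathbb H^2$ in the hyperboloid model. Write its points as
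\[
y=(y^{(1)},y^{(2)},y^{(3)})=(\sinh r\cos\vartheta,\ \sinh r\sin\vartheta,\ \cosh r),
\]
where $r$ is the distance to $x^*=(0,0,1)$. Put $\phi(y)=y^{(3)}-1$ and $W(x,y)=x^{(1)}y^{(2)}-x^{(2)}y^{(1)}$. For $\omega>0$, define
\[
F(x,y)=\omega\Big(W(x,y)+\tfrac12\big(\phi(y)-\phi(x)\big)\big(\phi(y)+3\phi(x)\big)\Big).
\]
This bifunction is smooth. It satisfies $F(x,y)+F(y,x)=-\omega(\phi(y)-\phi(x))^2$ and $F(x,x^*)\le0$, so $(A1)$, $(A3)$ and $(A4)$ hold. A unit speed geodesic satisfies $y''=y$ in $\R^3$. Along it, the second derivative of $F(x,\cdot)/\omega$ is
\[
W(x,y)+\big((\phi\circ y)'\big)^2+\big(\phi(x)+\phi(y)\big)\big(1+\phi(y)\big).
\]
This is nonnegative, because
\[
|W(x,y)|\le\sqrt{\phi(x)(\phi(y)+2)\cdot\phi(y)(\phi(x)+2)}\le\phi(x)+\phi(y)+\phi(x)\phi(y).
\]
So $(A2)$ holds as well.

In the orthonormal polar frame, the gradient of $F(x,\cdot)$ at $x$ is
\[
X(x)=\omega\sinh r\,\big(e_\vartheta+2\phi(x)e_r\big).
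\]
Thus $x^*$ is the only solution, and $\rho(x)=\|X(x)\|\ge\omega\,d(x,x^*)$. By Lemma \ref{lem:res}(i), $x_k=\exp_{x_{k+1}}(\lambda_kX(x_{k+1}))$.

Let $d(x_0,x^*)=a\in(0,1]$. Write $\phi_k=\phi(x_k)$ and $\ell=d(x_k,x_{k+1})\le1$. We use $t^2/2\le\cosh t-1\le t^2$ and $\sinh t\le2t$ on $[0,1]$. Then $\phi_k\le a^2$ for all $k$, and
\[
\ell^2=\omega^2\lambda_k^2\phi_{k+1}(\phi_{k+1}+2)(1+4\phi_{k+1}^2)\le15\omega^2\lambda_k^2\phi_{k+1}.
\]
Following the third coordinate along the geodesic from $x_{k+1}$ to $x_k$, we get
\[
1+\phi_k=(1+\phi_{k+1})\cosh\ell+2\omega\lambda_k\phi_{k+1}^2(\phi_{k+1}+2)\frac{\sinh\ell}\ell .
\]
Consequently,
\begin{equation}\label{phi}
\phi_k\le\phi_{k+1}\big(1+30\omega^2\lambda_k^2+12\omega a^2\lambda_k\big).
\end{equation}
Given $n\ge1$, choose $\omega=\frac1{20}\min\{Q_n^{-1/2},(a^2\Lambda_n)^{-1}\}$. Then $\phi_n\ge e^{-0.675}\phi_0\ge a^2/4$. Hence $d(x_n,x^*)\ge a/2$ and $\rho_{a/4}(x_n)\ge\omega a/4$.

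Finally, divide distances by $\sqrt\kappa$ and $F$ by $\kappa$, which does not change the iterates. On the plane of curvature $-\kappa$, for every $0<a\le\kappa^{-1/2}$, we obtain a problem with $d(x_0,x^*)=a$ and
\begin{equation}\label{low2}
\rho_{a/4}(x_n)\ge\frac1{80}\min\Big\{\frac a{\sqrt{Q_n}},\ \frac1{\kappa a\Lambda_n}\Big\}.
\end{equation}
\end{example}

\begin{theorem}\label{thm:lower}
Let $\kappa,R>0$, $n\ge1$ and the step sizes be given. Take suprema over all Hadamard manifolds of curvature at most $-\kappa$, all problems satisfying $(A1)$--$(A4)$, and all $x_0$ within distance $R$ of a solution.
\begin{enumerate}
\item If $0<\delta\le R/4$ and $\sqrt{Q_n}\le16\kappa\delta^2\Lambda_n$, then
\[
\frac1{640\Lambda_n}\Big(R+\frac1{\kappa\delta}\Big)\le\sup\rho_\delta(x_n)\le\frac c{\Lambda_n}\Big(R+\frac1{\kappa\delta}\Big).
\]
\item If $\lambda_k=\lambda$ for all $k$, then
\[
\frac{\Gamma}{160\lambda}\le\sup\rho(x_n)\le\frac{3(c+1)\Gamma}\lambda,\qquad\text{where }\ \Gamma=\frac Rn+\min\Big\{\frac R{\sqrt n},\ \frac1{\sqrt\kappa\,n^{3/4}}\Big\}.
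\]
\end{enumerate}
The lower bounds already hold on the plane of curvature $-\kappa$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:main}, \eqref{rate2} and \eqref{BL}.

(i) By \eqref{low1}, the supremum is at least $R/(2\Lambda_n)$. If $4\delta>\kappa^{-1/2}$, then $1/(\kappa\delta)<16\delta\le4R$, and this suffices. Otherwise, \eqref{low2} with $a=4\delta$ gives the further lower bound $1/(320\kappa\delta\Lambda_n)$, and we average the two.

(ii) Take $a=\min\{R,\kappa^{-1/2}n^{-1/4}\}$ in \eqref{low2}. Since $\rho\ge\rho_{a/4}$, the supremum is at least $a/(80\lambda\sqrt n)$. By \eqref{low1}, it is also at least $R/(2\lambda n)$. Again we average.
\end{proof}

\begin{remark}
The improvement comes from the convexity of $F(x,\cdot)$, and it fails for general monotone vector fields. The rotation field $\omega\sinh r\,e_\vartheta$ on $\mathbb H^2$ is a Killing field, hence monotone. Its proximal iterates satisfy \eqref{phi} without the term $12\omega a^2\lambda_k$. So for monotone vector fields, neither the condition $\sum\lambda_n^2=\infty$ nor the worst-case order $n^{-1/2}$ can be improved, even in the hyperbolic plane.
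\end{remark}

\section{Conclusion}

For monotone equilibrium problems, a negative upper curvature bound improves the worst-case residual of the methods of \cite{SGR} from order $n^{-1/2}$ to order $n^{-3/4}$. If a fixed displacement of the last iterate is allowed, the order becomes $1/\Lambda_n$ for arbitrary step sizes. Neither bound depends on the dimension, and both are sharp up to absolute factors. On a general Hadamard manifold, the step sizes that guarantee convergence are determined by whether the manifold contains a flat triangle.

Our proof gives a very large value of $c$, so the results identify the order of convergence rather than practical iteration counts. They assume exact solution of the subproblems. The lower bounds concern these particular methods, and the extremal problem depends on $n$, as it does in \cite{GY}.

\end{document}
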